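# A SHORT PROOF OF AKAI'S GENERALIZATION OF STEIN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider estimating the mean of $Y\sim N_p(\mu,I)$ under quadratic loss, and put $S=\|Y\|^2$. Akai [1] proved that $(1-b/S+g(S)/S^r)Y$ dominates $(1-b/S)Y$ when $r>1$ is an integer, $p>2(2r-1)$, and $g$ is a monotone function obeying certain bounds on its size and growth. We prove this theorem by a single chain of three inequalities, using no integration by parts, Poisson mixture or iteration. The constants are unchanged, $r$ need not be an integer, and $g$ is never differentiated. The same method proves Akai's two theorems on dominating $(1-b/(a+S))Y$ for $p>6$.

## 1. Introduction

Suppose that $Y\sim N_p(\mu,I)$ is observed, and write $S=\|Y\|^2$. An estimator $\delta$ of $\mu$ has risk

$$R(\delta,\mu)=E\|\delta(Y)-\mu\|^2.$$

Expectation under $\mu=0$ is written $E_0$.

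For $p\ge3$, James and Stein [3] improved on $Y$ by

$$\delta^{0*}(Y)=\left(1-\frac bS\right)Y \tag{1.1}$$

with $b=p-2$. Baranchik [2] found a class of improvements of the form $(1-\tau(S)/S)Y$, which includes

$$\delta^{1*}(Y)=\left(1-\frac b{a+S}\right)Y,\qquad a\ge0,\quad 0<b<2(p-2). \tag{1.2}$$

Li and Kuo [7], cited in [1] as Tze and Wen, improved on the James–Stein estimator in turn. They used

$$\delta^3(Y)=\left(1-\frac bS+\frac{g(S)}{S^r}\right)Y \tag{1.3}$$

with $b=p-2$ and a suitable constant $g$. The main theorem of Akai [1, Theorem 2.1] allows other values of $b$ and monotone functions $g$, for integer $r$.

Akai's proof is the only one of the full theorem known to us. It applies Stein's identity and expands the law of $S$ as a Poisson mixture. Then, separately for positive and negative $g$, it applies a chi-squared integration-by-parts identity $r-1$ times, discarding a term in $g'$ each time.

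The closest later method is that of Maruyama and Takemura [8, 9]. They combine Stein's identity with a covariance inequality to reduce domination of the James–Stein estimator to a comparison at $\mu=0$. Kubokawa [5] had earlier used a comparison with the central distribution for the same problem. The theorem of [8] assumes that $s\tau'(s)/(p-2-\tau(s))^2$ is nondecreasing. Akai's conditions, which only bound $g'$, do not imply this.

We borrow the reduction to $\mu=0$, and simplify in two ways. First, the growth condition on $g$ is used directly, as a comparison of $g(ts)$ with $g(s)$. Second, $g^2$ is bounded by a multiple of $g$ before the reduction is made. The monotone factor $|g|$ can then be absorbed into the likelihood ratio, so that $g$ and $\mu$ are removed in the same step. Akai's constant comes from a ratio of two central chi-squared moments, and both signs of $g$ are treated together.

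Section 2 proves the main theorem in this way, for real $r>1$ with $p>2(2r-1)$. Section 3 applies the method to Theorems 3.1 and 3.2 of [1], which improve on (1.2) for $p>6$. The further comparisons in Theorem 3.3 and Section 4 of [1] are not treated.

We use two elementary lemmas, neither of which is claimed as new. The first is the score identity for a scale parameter. For smooth $f$ it is a case of Stein's identity [10], but the derivative is kept outside the expectation. (Kubokawa [6] handles nonsmooth estimators by a different device, an integral expression of the risk.) The second is the sign-change argument for monotone likelihood ratios, as in Karlin and Rubin [4].

**Lemma 1.1.** Let $f$ be measurable on $(0,\infty)$, with $s^rf(s)$ bounded for some $0\le r<p/2$. Then $F(t)=Ef(tS)$ is differentiable at $t=1$, and

$$E\{f(S)\,Y'(Y-\mu)\}=pF(1)+2F'(1).$$

*Proof.* Using the density of $\sqrt t\,Y$,

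$$F(t)=\int f(\|y\|^2)\,(2\pi t)^{-p/2}\exp\left(-\|t^{-1/2}y-\mu\|^2/2\right)dy.$$

The logarithmic derivative of this density at $t=1$ is $\{y'(y-\mu)-p\}/2$. We may differentiate under the integral sign because, for $1/2\le t\le2$, the integrand and its derivative are bounded by the integrable function $C\|y\|^{-2r}e^{-\|y\|^2/8}$. ∎

**Lemma 1.2.** Let $k(S)$ be integrable under $E$ and $E_0$. Suppose that for some $s_0>0$ we have $k\le0$ on $(0,s_0)$ and $k\ge0$ on $(s_0,\infty)$. Let $u$ be bounded, positive and nondecreasing. If $E_0k(S)\ge0$, then $E\{u(S)k(S)\}\ge0$. The latter inequality is strict if the former is.

*Proof.* The likelihood ratio of $N_p(\mu,I)$ to $N_p(0,I)$ is $\exp(\mu'Y-\|\mu\|^2/2)$. Under $E_0$, the direction $U=Y/\sqrt S$ is independent of $S$ and has the same law as $-U$. Hence

$$E\{u(S)k(S)\}=E_0\{v(S)k(S)\},\qquad v(s)=u(s)\,e^{-\|\mu\|^2/2}\,E_0\cosh(\sqrt s\,\mu'U).$$

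Since $v$ is positive and nondecreasing, $v(s)k(s)\ge v(s_0)k(s)$ for every $s$. Now apply $E_0$. ∎

## 2. Generalization of Li and Kuo's estimator

For $r>1$ and $p>2(2r-1)$, put

$$m=\frac{E_0S^{-r}}{E_0S^{1-2r}}=2^{r-1}\frac{\Gamma(p/2-r)}{\Gamma(p/2-(2r-1))},\qquad k(s)=s^{-r}-ms^{1-2r}. \tag{2.1}$$

Then $E_0k(S)=0$, and $k$ changes sign once, from negative to positive, at $s_0=m^{1/(r-1)}$. So Lemma 1.2 applies to $k$.

For integer $r$, the following is Theorem 2.1 of [1].

**Theorem 2.1.** Let $r>1$ be real and let $p>2(2r-1)$. Assume one of the following conditions.

(i) For some $\alpha>0$ with $b>p-2r+2/\alpha$, the function $g(s)$ is nondecreasing, $g(s)s^{-1/\alpha}$ is nonincreasing, and

$$0<g(s)\le 2m\,(b-p+2r-2/\alpha).$$

(ii) $b<p-2r$, the function $g(s)$ is nonincreasing, and

$$0>g(s)>2m\,(b-p+2r).$$

Then $R(\delta^3,\mu)<R(\delta^{0*},\mu)$ for every $\mu$.

*Proof.* Put $\varepsilon=1/\alpha$ under (i) and $\varepsilon=0$ under (ii), and let $\beta=b-p+2r-2\varepsilon$. In both cases $\beta g$ is bounded, positive and nondecreasing, and

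$$g^2\le2m\beta g,\qquad g(ts)\le t^{\varepsilon}g(s)\quad(t\ge1). \tag{2.2}$$

Let $f(s)=g(s)/s^r$ and $F(t)=Ef(tS)$. By (2.2), $F(t)\le t^{\varepsilon-r}F(1)$ for $t\ge1$, with equality at $t=1$. Therefore

$$F'(1)\le(\varepsilon-r)F(1). \tag{2.3}$$

Both risks are finite because $p>2(2r-1)$. Expand the loss of $\delta^3=\delta^{0*}+f(S)Y$, and use in turn Lemma 1.1, (2.3), (2.2) and Lemma 1.2:

$$
\begin{aligned}
R(\delta^{0*},\mu)-R(\delta^3,\mu)
&=E\{2bf(S)-2f(S)Y'(Y-\mu)-Sf^2(S)\}\\
&=2(b-p)F(1)-4F'(1)-E\{Sf^2(S)\}\\
&\ge E\{2\beta g(S)S^{-r}-g^2(S)S^{1-2r}\}\\
&\ge 2E\{\beta g(S)\,k(S)\}\\
&\ge0.
\end{aligned}
\tag{2.4}
$$

The second inequality is strict unless $g=2m\beta$ almost everywhere. That can happen only under (i), and then $F'(1)=-rF(1)<(\varepsilon-r)F(1)$, so the first inequality is strict. ∎

For constant $g$, the same calculation gives the result of Li and Kuo and shows that its bound is exact.

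**Corollary 2.1.** Let $1<r<(p+2)/4$ and $b=p-2$, and let $g$ be a constant $d\ne0$. Then $\delta^3$ dominates $\delta^{0*}$ if and only if $0<d\le4(r-1)m$. In this range the two risks are equal only when $d=4(r-1)m$ and $\mu=0$.

*Proof.* Here $F'(1)=-rF(1)$, so the second line of (2.4) equals

$$4(r-1)d\,Ek(S)+d\{4(r-1)m-d\}\,ES^{1-2r}.$$

At $\mu=0$ we have $Ek(S)=0$. For $\mu\ne0$, the function $v$ in the proof of Lemma 1.2, with $u=1$, is strictly increasing, so $Ek(S)>0$. Both assertions follow. ∎

The next examples have a noninteger exponent and a discontinuous $g$, respectively.

**Example 2.1.** Take $p=3$, $b=1$, $r=9/8$ and $g(s)=(m/4)\{s/(1+s)\}^{1/16}$. Condition (i) holds with $\alpha=16$, so $\delta^3$ improves on the James–Stein estimator in dimension three. An integer exponent would require $p\ge7$.

**Example 2.2.** Take $p=7$ and $b=r=2$, so that $m=1$. Let $g(s)=-1/2$ for $s\le1$ and $g(s)=-1$ for $s>1$. Then condition (ii) holds.

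## 3. Estimators dominating $\delta^{1*}(Y)$

Throughout this section $p>6$ and $0<b<2(p-2)$. Akai's improvements on (1.2) are

$$\delta^4(Y)=\delta^{1*}(Y)+\frac c{S^2}Y,\qquad \delta^5(Y)=\delta^{1*}(Y)+\frac{h(S)}{(d+S)^2}Y.$$

Each adds to $\delta^{1*}$ a term $f(S)Y$ with $s^2f(s)$ bounded. As in (2.4), Lemma 1.1 shows that this lowers the risk by

$$\Delta(\mu)=E\left\{2\left(\frac{bS}{a+S}-p\right)f(S)-Sf^2(S)\right\}-4F'(1). \tag{3.1}$$

The two theorems below are Theorems 3.1 and 3.2 of [1].

**Theorem 3.1.** Let $a\ge0$, $\beta=b-p+4$ and $K=\beta(p-6)-a(p-4)$. Assume one of the following conditions.

(i) $K>0$ and $0<c\le2K(p-6)/(a+p)$.

(ii) $\beta<0$ and $0>c\ge2K(p-6)/(a+p)$.

Then $R(\delta^4,\mu)<R(\delta^{1*},\mu)$ for every $\mu$.

*Proof.* Since $F'(1)=-2F(1)$, formula (3.1) reads $\Delta(\mu)=Ek_1(S)$, where

$$k_1(s)=\frac{2c}{s^2}\left(\beta-\frac{ab}{a+s}\right)-\frac{c^2}{s^3}.$$

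The quadratic $s^3(a+s)k_1(s)$ has leading coefficient $2c\beta>0$ and is negative for small $s>0$. So $k_1$ changes sign once, from negative to positive. By Lemma 1.2 we need only check that $E_0k_1(S)>0$.

Let $V$ be chi-squared with $p-4$ degrees of freedom. Absorbing $s^{-2}$ into the central density of $S$ gives

$$E_0k_1(S)=c\{2(p-6)\theta-c\}\,E_0S^{-3},\qquad \theta=\beta-ab\,E\frac1{a+V}.$$

The function $1/(a+V)$ is convex in $V$ and concave in $1/V$. By Jensen's inequality its mean lies between $1/(a+p-4)$ and $1/(a+p-6)$. Thus

$$\frac K{a+p-6}\le\theta\le\frac{K+2\beta}{a+p-4}.$$

This gives $\theta>K/(a+p)>0$ under (i), and $\theta<K/(a+p)<0$ under (ii). In both cases $c$ lies strictly between $0$ and $2(p-6)\theta$, so $E_0k_1(S)>0$. ∎

**Theorem 3.2.** Let $a>0$, and assume one of the following conditions.

(i) $d\ge a$, $\alpha>0$, the function $h(s)$ is nondecreasing, $h(s)(d+s)^{-1/\alpha}$ is nonincreasing, and

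$$0<h(s)\le2\{(b-p+4-2/\alpha)(p-6)-dp\}.$$

(ii) $0\le d\le a$, $b<p-4$, the function $h(s)$ is nonincreasing, and

$$0>h(s)\ge2\{(b-p+4)(p-6)-dp\}.$$

Then $R(\delta^5,\mu)<R(\delta^{1*},\mu)$ for every $\mu$.

*Proof.* Put $\varepsilon=1/\alpha$ under (i) and $\varepsilon=0$ under (ii). Let $\beta=b-p+4-2\varepsilon$ and $f(s)=h(s)/(d+s)^2$. In both cases $\beta h$ is bounded, positive and nondecreasing, and

$$h^2\le2\{\beta(p-6)-dp\}h,\qquad f(ts)\le\left(\frac{d+ts}{d+s}\right)^{\varepsilon-2}f(s)\quad(t\ge1).$$

Taking expectations in the last inequality, and then right derivatives at $t=1$, gives

$$F'(1)\le(\varepsilon-2)\,E\frac{Sf(S)}{d+S}.$$

We also have

$$\frac{f(s)}{a+s}\ge\frac{f(s)}{d+s},\qquad sf^2(s)\le\frac{h^2(s)}{(d+s)^3}.$$

The first of these is strict if $d=0$, and the second is strict if $d>0$. Substituting in (3.1),

$$\Delta(\mu)>E\frac{h(S)\{2\beta S-2dp-h(S)\}}{(d+S)^3}\ge2E\left\{\frac{\beta h(S)S^3}{(d+S)^3}\left(\frac1{S^2}-\frac{p-6}{S^3}\right)\right\}.$$

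In the last expectation, the first factor is bounded, positive and nondecreasing in $S$. The second factor is $k(S)$ of (2.1) with $r=2$. By Lemma 1.2 the expectation is nonnegative. ∎
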